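# Nyström-SVRG from One Identity: A Simpler Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Tankariya, and Yamada showed that the stochastic variance-reduced gradient (SVRG) method converges linearly when it is preconditioned by a regularized Nyström approximation of the Hessian. The known proof of their rate rests on the descent lemma and on a variance lemma derived from the co-coercivity of the individual gradients. We give a proof that needs neither. It expands one square and uses the resulting identity at two points, the snapshot and a proximal point. The only properties of the objective that enter are the inequalities defining strong convexity and Lipschitz gradients. We recover the theorem with its exact constants and over its whole parameter range. The argument also gives a smaller contraction factor and does not require the individual losses to be convex.

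## 1 Introduction

Consider the finite-sum problem

$$
\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w), \tag{1}
$$

where $f$ is strongly convex with minimizer $w_*$ and each $\nabla f_i$ is $\Lambda$-Lipschitz. SVRG [10] solves (1) by correcting stochastic gradients with a full gradient computed at a snapshot $w_0$. Nyström-SVRG [16] multiplies each corrected gradient $v_t$ by the inverse of a regularized low-rank approximation of the Hessian. The main convergence result of [16], Theorem 3 there, gives an explicit factor by which each epoch reduces the expected objective gap. That theorem is the subject of this paper.

The simplest proof we know is that of Moritz, Nishihara, and Jordan [12], which [16] adapts. It applies the descent lemma, that is, the quadratic upper bound for a smooth function, to $f$. The first-order term is handled by the Polyak–Łojasiewicz inequality, and the second-order term by the variance lemma

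$$
\mathbb E\|v_t\|^2\le 4\Lambda\big(f(w_t)-f(w_*)+f(w_0)-f(w_*)\big). \tag{2}
$$

Most of the work lies in (2). One subtracts from every $f_i$ its tangent plane at $w_*$, and combines convexity with a second use of the descent lemma to obtain co-coercivity. One then splits $v_t$ around the gradients $\nabla f_i(w_*)$ and applies co-coercivity to each part.

This detour can be avoided. The noise in $v_t$ is controlled directly by the distance from $w_t$ to the snapshot. That distance is zero when the epoch begins, so it can be added to the potential at no cost.

**Contribution:**

- We prove [16, Theorem 3] without the descent lemma, co-coercivity, inequality (2), or a Nyström error estimate. No cited result is used in the proof.
- We drop the convexity of the individual $f_i$.
- We obtain a smaller contraction factor and a wider range of step sizes from the same computation.

## 2 The Nyström-SVRG method

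We recall the method of [16].

**Definition 1 (Nyström approximation).** Let $H\in\mathbb R^{d\times d}$ be symmetric positive semidefinite, and let $W\in\mathbb R^{d\times m}$ consist of $m$ columns of the identity. Put $C=HW$ and $M=W^\top HW$. Let $M_k$ be the eigendecomposition of $M$ truncated to its $k$ largest eigenvalues. The Nyström approximation of $H$ is $N=CM_k^\dagger C^\top$, where $\dagger$ denotes the pseudo-inverse.

**Algorithm 1 (Nyström-SVRG).** Choose $\tilde w_0$, a step size $\eta>0$, a regularizer $\rho>0$, and an epoch length $\ell\ge1$. For $\tau=1,2,\dots$:

1. Set $w_0=\tilde w_{\tau-1}$. Form a Nyström approximation $N_\tau$ of $\nabla^2f(w_0)$ from randomly selected columns, and set $B_\tau=(N_\tau+\rho I)^{-1}$.
2. For $t=0,\dots,\ell-1$, draw a batch $\mathcal B_t$ and set
$$
v_t=\nabla f_{\mathcal B_t}(w_t)-\nabla f_{\mathcal B_t}(w_0)+\nabla f(w_0),\qquad w_{t+1}=w_t-\eta B_\tau v_t .
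$$
3. Draw $t$ uniformly from $\{1,\dots,\ell\}$ and set $\tilde w_\tau=w_t$.

Here $f_{\mathcal B}$ is the average of the $f_i$ over $i\in\mathcal B$. Batches are drawn uniformly and independently of the past, so the conditional mean of $v_t$ is $\nabla f(w_t)$.

## 3 Theoretical Analysis

This section states the results. All proofs are in Appendix A.

### 3.1 Assumptions and Lemmas

**Assumption 1.** The function $f$ is twice continuously differentiable and $\nabla^2f\succeq\mu I$ for some $\mu>0$. Thus, for all $x,y$,

$$
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac\mu2\|y-x\|^2. \tag{3}
$$

**Assumption 2.** Each $\nabla f_i$ is $\Lambda$-Lipschitz. The averages $\nabla f_{\mathcal B}$ and $\nabla f$ are then $\Lambda$-Lipschitz too.

Both are contained in Assumptions 1–3 of [16]. Subtracting a constant, we assume from now on that $f(w_*)=0$.

The theorem of [16] takes as a hypothesis a constant $\Gamma$ with $0\preceq N_\tau\preceq\Gamma I$, which is obtained there from the error bound of Drineas and Mahoney [5]. We allow every such constant. The following known fact (see [6]) serves only to show that one always exists.

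**Lemma 1.** *Under Assumptions 1 and 2, $0\preceq N_\tau\preceq\Lambda I$ for every selection of columns.*

The next lemma supplies the point with which we compare the current iterate.

**Lemma 2.** *Let Assumption 1 hold, and let $q$ be a quadratic form with $0\le q(z)\le\frac\mu2\|z\|^2$. Define*

$$
\Phi(w)=\min_u\{f(u)+q(w-u)\},
$$

*and let $p(w)$ be the minimizer. Then*

$$
0\le\Phi(w)\le\tfrac12f(w)\qquad\text{and}\qquad f(w)\le\nabla f(w)^\top\big(w-p(w)\big).
$$

### 3.2 Convergence analysis of Nyström-SVRG

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Gamma$ be any constant with $0\preceq N_\tau\preceq\Gamma I$ for all $\tau$. Put $\Delta=1/(\Gamma+\rho)$ and $\delta=1/\rho$. If*

$$
\frac1{2\ell\eta}+2\eta\Lambda^2\delta^2<\mu\Delta, \tag{4}
$$

*then for every $\tau\ge0$*

$$
\mathbb E[f(\tilde w_\tau)-f(w_*)]\le\alpha^\tau\,\mathbb E[f(\tilde w_0)-f(w_*)], \tag{5}
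$$

*where*

$$
\alpha=\frac{1+2\ell\eta^2\Lambda^2\delta^2}{2\ell\eta(\mu\Delta-\eta\Lambda^2\delta^2)}<1 .
$$

*More generally, whenever $\theta:=\eta\Lambda^2\delta/\mu\le\frac12$, inequality (5) holds with $\alpha$ replaced by*

$$
\alpha_0=\frac1{2\ell\eta\mu\Delta}+\frac\theta{1-\theta}.
$$

*Condition (4) implies $\theta<\frac12$ and $\alpha_0<\alpha$.*

The first assertion is [16, Theorem 3]. The further condition $\eta<\mu\Delta/(2\Lambda^2\delta^2)$ stated there follows from (4).

### 3.3 Comparison with the earlier proof

| Task | Proof in [12, 16] | Present proof |
|---|---|---|
| Effect of one update | Descent lemma for $f$ | Exact expansion of a square |
| Individual losses | Tangent-plane shift, convexity, descent lemma, co-coercivity | Lipschitz inequality as given |
| Noise | Splitting at $w_*$ to obtain (2) | The expansion, used at $w_0$ |
| Progress | Polyak–Łojasiewicz inequality | The expansion, used at $p(w_t)$ |

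The earlier argument can also be written compactly, so the main saving is in the facts required rather than the number of lines. We add one object, $\Phi$, and Lemma 2 derives all we need about it from (3). That derivation completes a square, as the usual proof of the Polyak–Łojasiewicz inequality does.

The variance lemma is not being used implicitly, since it is false under our assumptions. Take $d=1$, $f_1(w)=2w^2$, and $f_2(w)=-w^2$, so that $\mu=1$ and $\Lambda=4$. With batches of size one, snapshot $1$, and current point $0$, the corrected gradient is $\pm3$. Inequality (2) would then read $9\le8$.

## 4 Related work

**Variance-reduced and quasi-Newton methods:** The factor $\alpha$ comes from [12, Theorem 7], and (2) goes back to Johnson and Zhang [10]. The analysis in [10], recently presented in [11], expands the squared distance to $w_*$ and also relies on (2). Zhao, Haskell, and Tan [17] expand this distance in the metric of the preconditioner, and we use the same metric. For convex losses, these distance arguments allow larger steps than Theorem 1, but their bounds do not imply it. If $\eta\to0$ with $\ell\eta\mu\Delta=1$, their factors tend to $1$, whereas $\alpha\to\frac12$.

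**Sums of non-convex functions:** Linear convergence of unpreconditioned SVRG without convexity of the $f_i$ is due to Shalev-Shwartz [14] and Garber and Hazan [7]. Allen-Zhu and Yuan [2] refined it using an extension of (2). Bounding the variance by the distance to the snapshot is standard in non-convex analyses such as [13]. Comparison with an earlier iterate appears in [15]. Closest to our use of it is Hannah et al. [9, Appendix D], who evaluate a whole-epoch inequality from [1] both at the optimum and at the snapshot. Their step size is restricted in terms of the epoch length, while our condition on $\theta$ does not involve $\ell$.

**Moreau envelopes:** The function $\Phi$ is a Moreau envelope. Its use as a potential for stochastic gradient methods, including the comparison in Step 2 below, is due to Davis and Drusvyatskiy [4]. Grimmer and Shen [8] and Condat and Richtárik [3] connect envelopes with exact last-iterate bounds for convex stochastic gradient descent, where they too gain a factor of two in the initial-error term. Our contribution is to combine these known devices so that they yield the exact rate of [16] without (2).

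## 5 Conclusion

The linear convergence of Nyström-SVRG follows from one quadratic identity. At the snapshot the identity bounds the noise, and at a proximal point it bounds the objective gap. The Nyström structure enters only through $\Delta I\preceq B_\tau\preceq\delta I$. The proof therefore applies to any symmetric preconditioner that satisfies these bounds and is fixed at the start of each epoch.

## A Proofs

### A.1 Proof of Lemma 1

Let $H=\nabla^2f(w_0)$. Since $M_k^\dagger MM_k^\dagger=M_k^\dagger$, the symmetric matrix $\Pi=H^{1/2}WM_k^\dagger W^\top H^{1/2}$ satisfies $\Pi^2=\Pi$. Hence $0\preceq N_\tau=H^{1/2}\Pi H^{1/2}\preceq H\preceq\Lambda I$. ∎

### A.2 Proof of Lemma 2

The function being minimized is nonnegative and strongly convex, so $p=p(w)$ is well defined and $\Phi(w)\ge0$. Optimality gives $\nabla f(p)=\nabla q(w-p)$. By (3), for every $y$,

$$
f(y)\ge f(p)+\nabla q(w-p)^\top(y-p)+q(y-p)=f(p)-q(w-p)+q(w+y-2p).
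$$

Taking $y=w_*$ gives $f(p)\le q(w-p)$. Taking $y=w$ then gives $f(w)\ge f(p)+3q(w-p)\ge2\Phi(w)$. Finally, (3) with $(x,y)=(w,p)$ gives

$$
\nabla f(w)^\top(w-p)\ge f(w)-f(p)+q(w-p)\ge f(w). \qquad\blacksquare
$$

### A.3 Proof of Theorem 1

Assume $\theta\le\frac12$ and put $\beta=\theta/(1-\theta)\le1$. Fix an epoch and condition on $w_0$ and $B=B_\tau$. For the analysis only, let the inner loop take one extra step, to $w_{\ell+1}$. Write

$$
q(z)=\frac{\mu\Delta}2z^\top B^{-1}z,\qquad c=\eta\mu\Delta,\qquad g_t=\nabla f(w_t),\qquad s_t=\frac\eta2\,\mathbb E[v_t^\top Bv_t].
$$

Since $\Delta I\preceq B\preceq\delta I$, Lemma 2 applies to $q$.

Let $u$ be any point determined before $\mathcal B_t$ is drawn. Expand $q(w_t-u-\eta Bv_t)$ and use that $v_t$ has conditional mean $g_t$. This gives the identity

$$
\mathbb E[g_t^\top(w_t-u)]=\frac1c\,\mathbb E\big[q(w_t-u)-q(w_{t+1}-u)\big]+s_t. \tag{6}
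$$

**Step 1: $u=w_0$.** The vector $v_t-g_t$ equals $\nabla f_{\mathcal B_t}(w_t)-\nabla f_{\mathcal B_t}(w_0)$ minus its conditional mean, and centering does not increase a second moment. Hence

$$
\begin{aligned}
\mathbb E\|v_t\|^2=\mathbb E\|g_t\|^2+\mathbb E\|v_t-g_t\|^2
&\le\Lambda^2\,\mathbb E\big[\|w_t-w_*\|^2+\|w_t-w_0\|^2\big]\\
&\le\frac{2\Lambda^2}\mu\big(f(w_0)+\mathbb E[g_t^\top(w_t-w_0)]\big).
\end{aligned}
$$

The first inequality uses Assumption 2. The second adds (3) for $(x,y)=(w_*,w_t)$ and for $(x,y)=(w_t,w_0)$. As $B\preceq\delta I$, we get $s_t\le\theta\big(f(w_0)+\mathbb E[g_t^\top(w_t-w_0)]\big)$. Substitute (6) and solve for $s_t$:

$$
s_t\le\beta f(w_0)+\frac\beta c\,\mathbb E\big[q(w_t-w_0)-q(w_{t+1}-w_0)\big]. \tag{7}
$$

**Step 2: $u=p(w_t)$.** By definition, $\Phi(w_t)=f(u)+q(w_t-u)$ and $\Phi(w_{t+1})\le f(u)+q(w_{t+1}-u)$. Lemma 2 and (6) therefore give

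$$
\mathbb Ef(w_t)\le\frac1c\,\mathbb E\big[\Phi(w_t)-\Phi(w_{t+1})\big]+s_t. \tag{8}
$$

**Step 3: summation.** Insert (7) into (8) and sum over $t=0,\dots,\ell$. The potential $\Phi(w_t)+\beta q(w_t-w_0)$ telescopes. It is nonnegative and starts at $\Phi(w_0)\le f(w_0)/2$, so

$$
\sum_{t=0}^{\ell}\mathbb Ef(w_t)\le\Big(\frac1{2c}+(\ell+1)\beta\Big)f(w_0).
$$

The term $t=0$ on the left is $f(w_0)\ge\beta f(w_0)$. Subtracting it and dividing by $\ell$, we obtain

$$
\mathbb Ef(\tilde w_\tau)=\frac1\ell\sum_{t=1}^{\ell}\mathbb Ef(w_t)\le\Big(\frac1{2c\ell}+\beta\Big)f(w_0)=\alpha_0f(\tilde w_{\tau-1}).
$$

Removing the conditioning and iterating over the epochs proves (5) with the factor $\alpha_0$. If the snapshot is instead drawn from $w_0,\dots,w_{\ell-1}$, as in [12], summing only to $\ell-1$ gives the same factor.

It remains to compare the constants. Put $a=1/(2c\ell)$ and $b=\theta\delta/\Delta\ge\theta$. Then $\alpha=(a+b)/(1-b)$, and (4) reads $a+2b<1$. Under (4) we thus have $\theta\le b<\frac12$ and

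$$
\alpha_0=a+\frac\theta{1-\theta}<\frac{a+b}{1-b}=\alpha<1. \qquad\blacksquare
$$
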